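\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A short proof of existence and uniqueness for Lipschitz BSDEs with random default time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Peng and Xu proved that a backward stochastic differential equation
driven by a Brownian motion and finitely many default martingales has a
unique square integrable solution on a finite horizon, if the generator is
Lipschitz and the data are square integrable. We give a short proof in their
setting: distinct default times, Brownian-adapted and possibly unbounded
intensities, and hypothesis (H). After martingale representation, the argument
consists of Pythagoras' identity and one difference inequality, which together
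give a contraction on the whole time interval. This part needs no It\^o formula,
no weighted energy estimate and no pasting of local solutions.
The representation theorem is proved in an appendix.

\medskip
\noindent\textit{Keywords:} Backward stochastic differential equation,
Random default time, Contraction, Martingale representation
\end{abstract}

\section{Introduction}\label{sec:intro}

In intensity models of credit risk, an investor observes a Brownian motion $B$
and the occurrence of finitely many defaults. Compensating the default
indicators produces a martingale $M$, and hedging a claim $\xi$ leads to the
backward stochastic differential equation (BSDE)
\begin{equation}\label{bsde}
Y_t=\xi+\int_t^T g(s,Y_s,Z_s,\zeta_s)\,ds-\int_t^T Z_s\,dB_s-\int_t^T\zeta_s\,dM_s,
\qquad 0\le t\le T.
\end{equation}
The main theorem of Peng and Xu \cite[Theorem 3.1]{PX} says that, in the
setting of Section \ref{sec:pre}, this equation has exactly one square integrable
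solution when $g$ is Lipschitz and the data are square integrable. It extends
the theorem of Pardoux and Peng \cite{PP}. It also underlies the comparison
theorem and the game studied in \cite{PX}, which we do not revisit.

Three methods are in use for results of this type. The first, as in El Karoui,
Peng and Quenez \cite{EPQ}, applies It\^o's formula to $e^{\beta t}|Y_t|^2$.
One computes the jump terms, shows that the resulting local martingales have
mean zero, and absorbs the cross term to obtain a weighted energy estimate.
This is the method of \cite{PX}, of Dumitrescu, Quenez and Sulem \cite{DQS} for
one default, and of Grigorova and Wheeldon \cite{GW} for several ordered
defaults. The second, due to El Karoui and Huang \cite{EH} and developed in
\cite{PPS}, starts from the martingale isometry and derives weighted integral
estimates for $Y$ and for the martingale part. The third solves the equation
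on a short interval, restarts it from a new terminal value, and pastes the
pieces together; see Liang, Lyons and Qian \cite{LLQ} and Cheridito and Nam
\cite[Proposition 3.7]{CN}.

In this paper the unknown is the single process $f_t=g(t,Y_t,Z_t,\zeta_t)$,
and we measure it by its tails
$$\rho_t(f)=\Big\|\int_t^T|f_s|\,ds\Big\|_{L^2(\Omega)}.$$
Let $\hat f$ be the difference of two candidates and $\hat F$ the difference of
their Picard images. Pythagoras' identity and the Lipschitz condition give,
for every $h>0$,
$$\rho_t(\hat F)\le C(h+2\sqrt h)\,\rho_t(\hat f)+\rho_{t+h}(\hat F).$$
For small $h$, multiplying by $2^{t/h}$ and taking the supremum over $t$ finishes
the proof. This one step replaces the weighted estimates of the first two
methods and the restarting and pasting of the third.

The separate ingredients are known. Iterating on the drift alone is the idea of
\cite{LLQ}. The isometry takes the place of It\^o's formula in
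\cite{EH,LLQ,CN}. A short-interval bound of order $\sqrt h$ appears in
\cite{LLQ,CN}, which are the closest earlier works. Exponentially weighted
supremum norms go back to A.~Bielecki \cite{Bi}. Our contribution is to put the
weight on the tails $\rho_t(f)$, so that the short-interval bound is already a
global contraction estimate.

Section \ref{sec:pre} fixes the setting, and Section \ref{sec:bsde} contains
the proof. The proofs in \cite{PX,DQS,GW} quote a martingale representation
theorem, which in our setting is due to Kusuoka \cite{K}. To keep the paper
self-contained, we derive it in the Appendix from the Brownian case and the
product rule.

\section{Notations and assumptions}\label{sec:pre}

Fix $T\in(0,\infty)$. A complete probability space carries a $d$-dimensional
Brownian motion $B$, with completed natural filtration
$\mathbb F=(\mathcal F_t)$, and random times $\tau_1,\dots,\tau_k$ that are a.s.\
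positive and pairwise distinct. Put $H^i_t=1_{\{\tau_i\le t\}}$, and define
$\mathbb G=(\mathcal G_t)_{0\le t\le T}$ by
$\mathcal G_t=\mathcal F_t\vee\sigma(H^i_s:s\le t,\ i\le k)$.
The standing hypotheses are those of \cite{PX}.

\medskip
\noindent\textbf{(A)} For each $i$ there is an $\mathbb F$-progressive process
$\gamma^i\ge0$ for which
$M^i_t=H^i_t-\int_0^t1_{\{\tau_i>s\}}\gamma^i_s\,ds$ is a $\mathbb G$-martingale.

\smallskip
\noindent\textbf{(H)} Local martingales of $\mathbb F$ remain local martingales
in $\mathbb G$.

\medskip
For $t<T$ we replace $\mathcal G_t$ by $\mathcal G_{t+}$. This preserves (A) and
(H), and by Remark \ref{rem:usual} it does not actually change the filtration.

We write $|\cdot|$ for the Euclidean norm and $\|X\|_2=(E|X|^2)^{1/2}$. For
$\varsigma\in\mathbb R^{m\times k}$ with columns $\varsigma^i$, set
$$|\varsigma|_t^2=\sum_{i=1}^k|\varsigma^i|^2\,1_{\{\tau_i>t\}}\gamma^i_t.$$
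We use the following spaces of $\mathbb G$-progressive processes, identifying
two processes when the norm of their difference is zero:
\begin{itemize}
\item $S^2_{\mathcal G}$: $\mathbb R^m$-valued $y$ with $E\sup_{t\le T}|y_t|^2<\infty$;
\item $L^2_{\mathcal G}$: $\mathbb R^{m\times d}$-valued $z$ with $E\int_0^T|z_s|^2ds<\infty$;
\item $L^{2,\tau}_{\mathcal G}$: $\mathbb R^{m\times k}$-valued $\varsigma$ with
$E\int_0^T|\varsigma_s|_s^2\,ds<\infty$;
\item $\mathcal D$: $\mathbb R^m$-valued $f$ with $\rho_0(f)<\infty$, where
$\rho_t(f)=\|\int_t^T|f_s|\,ds\|_2$.
\end{itemize}
The space $(\mathcal D,\rho_0)$ is complete, since an absolutely summable series
in it converges $dt\otimes dP$-a.e.\ and in norm. Integrands are extended by zero
after $T$, so $\rho_t(f)=0$ for $t\ge T$. Solutions are sought in
$$\mathcal S=S^2_{\mathcal G}\times L^2_{\mathcal G}\times L^{2,\tau}_{\mathcal G}.$$
Equations hold a.s.\ for all $t$, so the first component of a solution is
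c\`adl\`ag.

A progressive process agrees $dt\otimes dP$-a.e.\ with a predictable one, and as
usual stochastic integrals are taken with such a version. By (H) and L\'evy's
theorem, $B$ is a $\mathbb G$-Brownian motion. The $M^i$ have finite variation and
no common jumps, and $[M^i]=H^i$. Hence, for
$(z,\varsigma)\in L^2_{\mathcal G}\times L^{2,\tau}_{\mathcal G}$, the stochastic
integrals are square integrable martingales and their isometry reads
\begin{equation}\label{iso}
E\Big|\int_t^Tz_s\,dB_s+\int_t^T\varsigma_s\,dM_s\Big|^2
=E\int_t^T\big(|z_s|^2+|\varsigma_s|_s^2\big)\,ds.
\end{equation}
We use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{cs}
\Big\|\int_t^{t+h}|\varphi_s|\,ds\Big\|_2
\le\sqrt h\,\Big(E\int_t^{t+h}|\varphi_s|^2ds\Big)^{1/2}.
\end{equation}

\section{BSDE with random default time}\label{sec:bsde}

We begin with a generator that is a given process. Below, a hat denotes the
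difference between an unbarred and a barred quantity, as in $\hat f=f-\bar f$.

\begin{lemma}\label{lem}
Fix $\xi\in L^2(\mathcal G_T;\mathbb R^m)$. For each $f\in\mathcal D$, exactly one
triple $\Theta^f=(y,z,\varsigma)\in\mathcal S$ satisfies
\begin{equation}\label{lin}
y_t+\int_t^Tz_s\,dB_s+\int_t^T\varsigma_s\,dM_s=\xi+\int_t^Tf_s\,ds,
\qquad 0\le t\le T.
\end{equation}
For $f,\bar f\in\mathcal D$, the difference
$(\hat y,\hat z,\hat\varsigma)=\Theta^f-\Theta^{\bar f}$ satisfies
\begin{equation}\label{pyth}
E|\hat y_t|^2+E\int_t^T\big(|\hat z_s|^2+|\hat\varsigma_s|_s^2\big)\,ds
=E\Big|\int_t^T\hat f_s\,ds\Big|^2\le\rho_t(\hat f)^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $(z,\varsigma)$ represent $X=\xi+\int_0^Tf_s\,ds$ as in Theorem \ref{thm:rep},
and put
$$y_t=EX+\int_0^tz_s\,dB_s+\int_0^t\varsigma_s\,dM_s-\int_0^tf_s\,ds.$$
Then \eqref{lin} holds, and $y\in S^2_{\mathcal G}$ by Doob's inequality.

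Now take any solutions for $f$ and $\bar f$ and subtract their equations.
The variable $\hat y_t$ is $\mathcal G_t$-measurable, so it is orthogonal in $L^2$
to the stochastic integrals over $(t,T]$. Pythagoras' identity and \eqref{iso}
give \eqref{pyth}. The case $\bar f=f$ gives uniqueness.
\end{proof}

Now let
$g:\Omega\times[0,T]\times\mathbb R^m\times\mathbb R^{m\times d}\times\mathbb R^{m\times k}\to\mathbb R^m$
be progressive for each fixed $(y,z,\varsigma)$. We assume:

\medskip
\noindent(a) $g(\cdot,0,0,0)\in\mathcal D$;

\smallskip
\noindent(b) for some constant $C\ge 0$ and all values of the arguments,
$$|g(t,y,z,\varsigma)-g(t,\bar y,\bar z,\bar\varsigma)|
\le C\big(|y-\bar y|+|z-\bar z|+|\varsigma-\bar\varsigma|_t\big).$$

Condition (b) is the Lipschitz condition of \cite{PX}. By \eqref{cs}, condition
(a) follows from the assumption $E\int_0^T|g(s,0,0,0)|^2ds<\infty$ made there.
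(This weaker form is familiar in the Brownian case \cite{BDHPS}.) The next
statement therefore contains \cite[Theorem 3.1]{PX}.

\begin{theorem}\label{thm:main}
Assume {\rm(A)}, {\rm(H)}, {\rm(a)} and {\rm(b)}. For every
$\xi\in L^2(\mathcal G_T;\mathbb R^m)$, equation \eqref{bsde} has exactly one
solution
$(Y,Z,\zeta)\in S^2_{\mathcal G}\times L^2_{\mathcal G}\times L^{2,\tau}_{\mathcal G}$.
\end{theorem}

\begin{proof}
By (a), (b) and \eqref{cs}, $g(\cdot,\Theta)$ is a well-defined element of
$\mathcal D$ for each $\Theta\in\mathcal S$. Define
$$\Phi:\mathcal D\to\mathcal D,\qquad \Phi f=g(\cdot,\Theta^f).$$
If $\Phi f=f$, then $\Theta^f$ solves \eqref{bsde}. Conversely, if $\Theta$ solves
\eqref{bsde} and $f=g(\cdot,\Theta)$, then $\Theta=\Theta^f$ by Lemma \ref{lem},
and so $\Phi f=f$. It suffices to show that $\Phi$ has exactly one fixed point.

Let $f,\bar f\in\mathcal D$, $\hat F=\Phi f-\Phi\bar f$ and $h>0$. By \eqref{pyth},
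each of
$$E|\hat y_s|^2\quad(s\ge t),\qquad E\int_t^T|\hat z_s|^2ds,\qquad
E\int_t^T|\hat\varsigma_s|_s^2\,ds$$
is at most $\rho_t(\hat f)^2$. Split the integral defining $\rho_t(\hat F)$ at
$t+h$, and apply (b) and \eqref{cs} to the first part:
\begin{align}
\rho_t(\hat F)
&\le C\,\Big\|\int_t^{t+h}\big(|\hat y_s|+|\hat z_s|+|\hat\varsigma_s|_s\big)\,ds\Big\|_2
+\rho_{t+h}(\hat F)\notag\\
&\le C(h+2\sqrt h)\,\rho_t(\hat f)+\rho_{t+h}(\hat F).\label{step}
\end{align}
The norm $\|f\|_*=\sup_{t\ge0}2^{t/h}\rho_t(f)$ lies between $\rho_0(f)$ and
$2^{T/h}\rho_0(f)$, so it is finite and complete on $\mathcal D$. Multiplying
\eqref{step} by $2^{t/h}$ and taking the supremum over $t$ gives
\begin{equation}\label{contr}
\|\hat F\|_*\le C(h+2\sqrt h)\,\|\hat f\|_*+\tfrac12\|\hat F\|_*.
\end{equation}
Choose $h$ with $C(h+2\sqrt h)\le\frac14$. Then
$\|\hat F\|_*\le\frac12\|\hat f\|_*$, and Banach's fixed point theorem completes
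the proof.
\end{proof}

\begin{remark}
Inequality \eqref{step} cannot be replaced by a Gronwall inequality
$\rho_t(\hat F)\le K\int_t^T\rho_s(\hat f)\,ds$. Take $m=d=1$, $\xi=0$, $g=z$,
$\bar f=0$ and, for $0<\delta<T/2$,
$$f=\delta^{-1}(B_{T-\delta}-B_{T-2\delta})\,1_{(T-\delta,T]}.$$
Then $\hat F=1_{(T-2\delta,T-\delta]}$. At $t=T-2\delta$ the left side equals
$\delta$, while the right side is at most $2K\delta^{3/2}$. This is why the step
$h$ is kept fixed.
\end{remark}

\begin{remark}
Since \eqref{contr} holds for every $h>0$, we may iterate it $n$ times with
$h=T/n$. This yields
$$\rho_0(\Phi^nf-\Phi^n\bar f)\le\Big(4C\big(T/n+2\sqrt{T/n}\,\big)\Big)^n\rho_0(f-\bar f).$$
So the same inequality gives square-root factorial convergence of the Picard
iterates. In the Brownian case this rate, its sharpness, and the device of
letting the weight depend on $n$ are due to Hutzenthaler, Kruse and Nguyen
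\cite{HKN}.
\end{remark}

\appendix
\section*{Appendix: Martingale representation}
\setcounter{section}{1}\setcounter{theorem}{0}\setcounter{remark}{0}

The following result is due to Kusuoka \cite[Theorem 2.3]{K}. The proof uses the
martingales $1_{\{\tau_i>t\}}\exp(\int_0^t\gamma^i_sds)$, a standard tool in credit
risk (see \cite{BR}), and we claim no novelty for it. Besides basic stochastic
calculus, it relies only on It\^o's representation theorem
\cite[Chapter IV]{Pr}: every square integrable $\mathbb F$-martingale on $[0,T]$
has the form $N_0+\int_0^\cdot n_s\,dB_s$, where $N_0$ is constant, $n$ is
$\mathbb F$-predictable and $E\int_0^T|n_s|^2ds<\infty$.

\begin{theorem}\label{thm:rep}
Assume {\rm(A)} and {\rm(H)}. For every $X\in L^2(\mathcal G_T;\mathbb R^m)$ there
is a pair $(z,\varsigma)\in L^2_{\mathcal G}\times L^{2,\tau}_{\mathcal G}$ with
$$X=EX+\int_0^Tz_s\,dB_s+\int_0^T\varsigma_s\,dM_s.$$
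\end{theorem}

\begin{proof}
We may take $m=1$. By \eqref{iso}, the variables that have such a representation
form a closed subspace of $L^2(\mathcal G_T)$. The events
$$A\cap\{\tau_1>t_1,\dots,\tau_k>t_k\},\qquad A\in\mathcal F_T,\quad t_i\in[0,T],$$
form a $\pi$-system which, up to null sets, contains $\Omega$ and generates
$\mathcal G_T$. Their indicators thus span a dense subspace, and we may assume
that $X$ is one of them.

Let $\Gamma^i_t=\int_0^t\gamma^i_s\,ds$, which by (A) is finite for
$t\le\tau_i\wedge T$. With the conventions $e^{-\infty}=0$ and $0\cdot\infty=0$,
put
$$L^i_t=1_{\{\tau_i>t\wedge t_i\}}\exp\big(\Gamma^i_{t\wedge t_i}\big),\qquad
N_t=E\Big[1_A\exp\Big(-\sum_i\Gamma^i_{t_i}\Big)\,\Big|\,\mathcal F_t\Big],$$
and $\Pi=NL^1\cdots L^k$. Then $\Pi_0=N_0$ is constant and $\Pi_T=X$. Each
$\Gamma^i$ is nondecreasing and $\mathbb F$-adapted, so
$N_t\le\exp(-\sum_i\Gamma^i_{t\wedge t_i})$. Hence $0\le\Pi\le1$.

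It\^o's representation theorem gives $dN_t=n_t\,dB_t$, and this also holds in
$\mathbb G$ because $B$ is a $\mathbb G$-Brownian motion. Inspecting the paths
before, at and after $\tau_i$ gives
$dL^i_t=-1_{\{t\le t_i\}}L^i_{t-}\,dM^i_t$. The process $N$ is continuous, and the
$L^i$ have finite variation and no common jumps. The product rule therefore has
no bracket terms:
$$d\Pi_t=z_t\,dB_t+\varsigma_t\,dM_t,\qquad
z_t=n_t\prod_iL^i_{t-},\qquad \varsigma^i_t=-1_{\{t\le t_i\}}\Pi_{t-}.$$
So $\Pi$ is a bounded local martingale, hence a square integrable martingale.
It follows that $\Pi_0=EX$ and
$E\int_0^T(|z_s|^2+|\varsigma_s|_s^2)\,ds=E[\Pi-\Pi_0]_T<\infty$.
\end{proof}

\begin{remark}\label{rem:usual}
Let $t<T$ and $X\in L^2(\mathcal G_{t+})$. Conditioning its representation gives
$X=EX+\int_0^tz_s\,dB_s+\int_0^t\varsigma_s\,dM_s$. For $t=0$ this is a constant.
For $t>0$ the right side a.s.\ equals its left limit at $t$, because
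$P(\tau_i=t)=E\Delta M^i_t=0$. Thus the completed filtration generated by $B$ and
the $H^i$ was right-continuous from the start.
\end{remark}

\end{document}
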